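# THE PRICE OF A SHARED FRAME: OPTIMAL MARGINS OF EXACTLY GAUSSIAN WATERMARKS AT LOW LOAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ephemeral spherical modulation spends a fresh secret rotation on every block of a diffusion latent, because equal-magnitude blocks under a common rotation are never jointly Gaussian. We keep the prior exact, let the magnitudes deviate, and compute the decoding margin that sharing must cost. Let $\lfloor\alpha k\rfloor$ blocks of width $k$ share one Haar frame, with their signs scrambled by a secret mask of $R$ bits per coordinate. As $k\to\infty$ and then $\alpha\to0$, the least loss of coherent gain for the worst message is
$$(1+O(\sqrt\alpha))\,\frac{\alpha}{8}\,2^{-4R/\alpha}$$
for each fixed $0<R<1$, and $2^{-(4+o(1))/\alpha}$ for $R=1$. The frame alone loses at least order $\alpha$, and the mask alone loses a constant. The constructions rest on a proof that, at low load, a rotated sign matrix becomes Gaussian in entropy rate after an exponentially small blur. The results are information-theoretic: we give no efficient encoder and no guarantee at a fixed width.

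## 1 INTRODUCTION

A watermark in the initial noise of a diffusion model has to look Gaussian to the generator and like a clean sign pattern to the decoder. Ephemeral spherical modulation (ESM; Anonymous, 2027) achieves both by giving the $k$ coordinates of a block one magnitude and rotating each block in its own secret frame. That paper also shows why frames are not shared. Two equal-magnitude blocks in one frame have a normalized inner product on a lattice, so the latent is singular with respect to the prior (its Proposition 1(ii)).

The obstruction disappears when magnitudes may vary. Half-normal magnitudes behind a uniform sign mask are Gaussian in any frame, but they give up a fifth of the decoder's margin. We ask what lies between: *how nearly equal can the magnitudes be when many blocks share a frame and the prior stays exact?*

A count suggests the answer. The pipeline sees $n=\alpha k$ blocks only through their Gram matrix, which has about $n^2/2$ entries. A mask of $Rnk$ bits supplies $2R/\alpha$ bits per entry, so an ideal quantizer would leave relative squared error $2^{-4R/\alpha}$. This gives a lower bound. To attain it, Gram matrices of random sign matrices must be distributed like Wishart matrices down to that exponentially fine scale. Proving this is the main work.

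**Contributions.** All statements assume an ideal Haar frame.

1. **A lower bound.** At any fixed load $0<\alpha<1$, the loss stays above an explicit positive constant as $k\to\infty$, whereas the loss of ESM tends to zero.
2. **Matching codes.** As $k\to\infty$ and then $\alpha\to0$, the bound is attained with its constant $1/8$ for fixed $0<R<1$. For $R=1$ its exponent is attained by an encoder that emits one block at a time.
3. **The end of the benefit.** When $n/k\to\infty$, no exact code improves asymptotically on half-normal magnitudes.

## 2 RELATED WORK

**Watermarking with a reused key.** The closest result is Proposition 1 of the ESM paper, which characterizes exact priors by Gram matrices but does not measure the cost of meeting that condition. Gesny & Giboulot (2026) study fidelity and key security under a fixed secret rotation. Jeon et al. (2026) study the capacity of latent watermarks. Mathon et al. (2014) use optimal transport to give a watermarked signal a prescribed law, as we do.

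**Gram matrices of non-Gaussian data.** Bubeck & Ganguly (2018) prove entropic universality for log-concave entries when $k$ exceeds $n^3$ by logarithmic factors. Kueng & Tropp (2019) and Luh (2026) identify sign factors when $n$ is at least of order $k^2$. For $n\asymp k$ and additive noise on the Gram matrix, Semerjian (2024) conjectured universality. Barbier et al. (2024) proved that it fails at low noise and conjectured that it holds up to a transition. We know of no published proof of such a statement, and prove the version we need (Theorem 3).

**Methods.** Combining a conditional central limit theorem with increments in both dimensions follows Reeves & Pfister (2019), who treat known measurement matrices. We also use pinning (Montanari, 2008), localization (Eldan, 2020), the decomposition of Bauerschmidt & Bodineau (2019) and soft covering (Cuff, 2013). The anticoncentration arguments adapt Erdős & Rényi (1963), Odlyzko (1988) and Rudelson & Vershynin (2009).

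## 3 WATERMARKS THAT SHARE A FRAME

### 3.1 Masks, codes and the loss

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\gamma$ for standard Gaussian measure and $h$ for differential entropy. Logarithms are natural. Constants in $O(\cdot)$ are absolute unless subscripted.

A *message* is any $m\in\{\pm1\}^{k\times n}$, so repetition and outer codes are included. A *mask of rate $R$* is a random sign matrix $M$ that takes at most $2^{Rnk}$ values and whose law does not depend on $m$. Encoder and decoder know $M$, and the target signs are $S=m\odot M$. A *code* produces $x\in\mathbb R^{k\times n}$ from $m$, $M$ and private randomness. The latent is $Cx$.

**(A1) One ideal frame.** $C$ is Haar on $O(k)$ and independent of $(M,x)$.

**(A2) Exact prior.** For every message, $Cx\sim N(0,I)$.

Under (A2), the *loss* of coherent gain is
$$1-\frac{\mathbb E\langle S,x\rangle}{nk}=\frac{\mathbb E|x-S|^2}{2nk}.$$
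Let $L(k,n,R)$ be the infimum, over masks and codes, of the loss of the worst message. Let $\underline L(\alpha,R)$ and $\overline L(\alpha,R)$ be its lower and upper limits as $k\to\infty$ with $n=\lfloor\alpha k\rfloor$.

### 3.2 What sharing costs

**Theorem 1** (The price of a shared frame)**.** *Assume (A1)–(A2).*

*(a) For $0<\alpha<1$ and $0\le R\le1$,*
$$\underline L(\alpha,R)\ \ge\ \Big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}\Big)^2\,\frac\alpha8\,2^{-4R/\alpha}.$$

*(b) For $0<R<1$ and all $\alpha$ below a positive constant depending on $R$,*
$$\overline L(\alpha,R)\ \le\ \frac{1+\alpha}{(1-\sqrt\alpha)^4}\,\frac\alpha8\,2^{-4R/\alpha}.$$

*(c) For $0<\epsilon<1$ and all $\alpha$ below a positive constant depending on $\epsilon$, $\overline L(\alpha,1)\le2^{-(4-2\epsilon)/\alpha}$. This is achieved by a code whose $b$th block uses only the first $b$ blocks of $S$.*

*(d) For all $k,n$, we have $1-\sqrt{2/\pi}-\sqrt{k/n}\le L(k,n,1)\le1-\sqrt{2/\pi}$.*

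Table 1: **Loss under an exact prior.** The last three rows take $k\to\infty$ and then $\alpha\to0$.

| Secret | Loss |
|---|---|
| One frame per block (ESM) | $\sim1/(4k)$ |
| Uniform mask, no frame | $1-\sqrt{2/\pi}$ |
| Shared frame, no mask | at least $(1-o(1))\,\alpha/8$ |
| Shared frame, mask rate $0<R<1$ | $\sim(\alpha/8)\,2^{-4R/\alpha}$ |
| Shared frame, uniform mask | $2^{-(4+o(1))/\alpha}$ |

The loss determines the raw error rate up to constants, which extends the Gaussian-noise ladder of the ESM paper to shared frames.

**Corollary 2** (Sign errors)**.** *Assume (A1)–(A2), and add independent $N(0,\varsigma^2)$ noise to each latent coordinate, with $\varsigma>0$. After undoing the frame, a message with loss $L$ has average sign error $\Phi(-1/\varsigma)+\Theta_\varsigma(L)$, where $\Phi$ is the normal distribution function.*

Both results are proved in Appendix A. Parts (b) and (c) use the next section.

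## 4 WHAT A SHARED FRAME HIDES

### 4.1 The blurred cube

Let $S$ be a uniform $k\times n$ sign matrix, $G$ a standard Gaussian matrix and $C$ a Haar frame, all independent. For $a=\sqrt{1-\sigma^2}$, put
$$X=aS+\sigma G,\qquad Y=CX,\qquad \Gamma=X^\top X,\qquad D(k,n)=\mathrm{KL}(Y\,\|\,\gamma).$$

**Theorem 3** (Hiding at exponentially small blur)**.** *For each $0<\epsilon<1$ there is $\alpha_0>0$ with the following property. If $0<\alpha\le\alpha_0$ and $2^{-(2-\epsilon)/\alpha}\le\sigma\le1$ are fixed, then $D(k,\lfloor\alpha k\rfloor)=o(k^2)$.*

Further blurring preserves $\gamma$ and cannot increase $D$, so we take $\sigma=2^{-(2-\epsilon)/\alpha}$. Fix a small $\theta$ depending on $\epsilon$, and then take $\alpha$ small depending on both. Here and in Appendix B, $o(\cdot)$ refers to $k\to\infty$, uniformly in $1\le n\le\alpha k$.

The proof compares two increments of $D$. A new block adds divergence only if the old blocks have revealed part of the frame. Anything they have revealed makes the divergence grow when rows are removed.

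### 4.2 Adding a block

Let $s$ be a fresh uniform sign vector and $g$ a fresh standard Gaussian vector in $\mathbb R^k$.

**Lemma 4** (The unknown part of the frame acts as noise)**.** *For large $k$ there is side information $\mathcal P$, generated from $C$ and independent randomness, with $I(C;\mathcal P)\le k^{1.8}$ and the following property. Put $\mathcal F=(Y,\mathcal P)$, $\bar X=\mathbb E[X\mid\mathcal F]$ and $B=Y\Gamma^{-1}\bar X^\top$. Then $\|B\|\le1$, and the conditional laws given $\mathcal F$ satisfy*
$$\mathbb E\,W_2^2\big(Cs,\ Bs+(I-BB^\top)^{1/2}g\big)=o(k).$$

Let $U$ be spanned by the eigenvectors of $BB^\top$ with eigenvalue above $1-\theta$. These are the directions in which the frame is nearly known. Since $U\subset\operatorname{span}Y$, we have $C^\top U\subset\operatorname{span}X$. For a fixed subspace $V$ with projection $\Pi_V$, define
$$\operatorname{def}(V)=\mathrm{KL}\big(\Pi_V(as+\sigma g)\,\|\,\gamma\big)\le\dim V\cdot\log(1/\sigma).$$

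**Lemma 5** (The cost of one block)**.**
$$D(k,n+1)-D(k,n)\le\mathbb E\big[\operatorname{def}(C^\top U)+|B|^2/(2\theta)\big]+o(k).$$

**Lemma 6** (Fresh signs fill the known directions)**.** *There is an absolute $c_0>0$ such that, with probability $1-o(1)$, every subspace $V\subset\operatorname{span}X$, of dimension $d$, satisfies*
$$\operatorname{def}(V)\le\begin{cases}O(d)+o(k),&d\le c_0\alpha k,\\ (1-\epsilon/2)\,\alpha^{-1}d\log2,&d>c_0\alpha k.\end{cases}$$

### 4.3 Removing rows

**Lemma 7** (Knowledge of the frame shows in the rows)**.** *Let $N$ be an integer with $k^{0.85}\le N\le k^{0.95}$. There is a random variable $\rho\ge0$ with*
$$\mathbb E\rho\le\frac{D(k-N,n)-D(k,n)}{N}+o(k)$$
*such that, with probability $1-o(1)$,*
$$|B|^2\le8\rho\qquad\text{and}\qquad\dim U\cdot\log2\le\rho+O(\theta^{1/4}n).$$

The four lemmas are proved in Appendix B.

*Proof of Theorem 3.* Put $d=\dim U$ and work on the events of Lemmas 6 and 7.

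- If $d\le c_0\alpha k$, use $d\le2|B|^2\le16\rho$. The integrand of Lemma 5 is then $O(\rho/\theta)+o(k)$.
- If $d>c_0\alpha k\ge c_0n$, then $\rho\ge(1-\epsilon/4)d\log2$ for small $\theta$. The integrand is at most $(1-\epsilon/4)\rho/\alpha+4\rho/\theta$.

For small $\alpha$ both bounds are at most $\rho/\alpha+o(k)$. Off these events the integrand is $O_{\sigma,\theta}(k)$. Hence, with $q=1/(\alpha N)$,
$$D(k,n+1)\le(1-q)D(k,n)+qD(k-N,n)+o(k).\tag{1}$$

Fix a width $K$ and a small $\delta>0$. Put $N=\lfloor K^{0.9}\rfloor$ and $n_0=\lfloor(1-\delta)\alpha K\rfloor$. Start a walk at $(K,n_0)$ that removes one column per step and, independently with probability $q$, also $N$ rows. After $j\le n_0$ steps its width $k_j$ has mean $K-j/\alpha$ and variance at most $KN$. By Kolmogorov's maximal inequality, with probability $1-o(1)$,
$$k_j\ge K-j/\alpha-\delta K/2\quad\text{for all }j\le n_0.$$
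While this holds, $k_j\ge\delta K/2$ and $n_0-j\le\alpha k_j$, so (1) applies. Stop the walk when it fails or when one column remains.

Each column adds at most $k\log(1/\sigma)$ to $D$, because it contains fresh noise of variance $\sigma^2$. So the expected value of $D$ at the stopping time is $o(K^2)$, and iterating (1) gives $D(K,n_0)=o(K^2)$. The omitted columns add at most $(\delta\alpha K+1)K\log(1/\sigma)$. Let $\delta\to0$. □

## 5 DISCUSSION AND CONCLUSION

The lattice obstruction to frame sharing has a definite size. It keeps every exact code a positive distance from ESM's margin at positive load, but that distance is exponentially small in the number of mask bits per pair of blocks.

The lower bound uses only the number of possible targets $S$. It therefore also covers other uses of $Rnk$ key bits, such as choosing per-block rotations from a finite list. With part (c), it also solves a quantization problem in the same iterated limit. For a Gaussian $k\times\lfloor\alpha k\rfloor$ matrix $Z$, the objective of Gong & Lazebnik (2011), $\mathbb E\min|OZ-S|^2/(nk)$ over orthogonal $O$ and sign matrices $S$, equals $2^{-(4+o(1))/\alpha}$.

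**Limitations.** We do not compute $\alpha_0$ or a rate of convergence, so parts (a)–(c) say nothing at ESM's width $k=128$. At $R=1$ only the exponent is determined. The encoders use high-dimensional optimal transport, and part (b) uses an exponentially long list of masks. The mask must be secret and is used once. ESM's angular law for arbitrary channels needs separate frames and is not claimed here.

## REFERENCES

Anonymous. Ephemeral spherical modulation: Watermarking where the diffusion channel cannot look. ICLR submission, 2027.

Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab., 1993.

J. Barbier, F. Camilli, J. Ko and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974, 2024.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

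S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. IMRN, 2018.

P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.

P. Erdős and A. Rényi. On two problems of information theory. Publ. Math. Inst. Hung. Acad. Sci., 1963.

E. Gesny and E. Giboulot. Secure seed-based multi-bit watermarking for diffusion models from first principles. arXiv:2605.06153, 2026.

Y. Gong and S. Lazebnik. Iterative quantization: A Procrustean approach to learning binary codes. CVPR, 2011.

J. Jeon, M. Lee and S. H. Lim. On the information-theoretic limits of latent-space watermarking through pretrained generators. arXiv:2609.24377, 2026.

R. Kueng and J. A. Tropp. Binary component decomposition, Part I. arXiv:1907.13603, 2019.

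M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. GAFA, 2015.

K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.

B. Mathon, F. Cayre, P. Bas and B. Macq. Optimal transport for secure spread-spectrum watermarking of still images. IEEE Trans. Image Process., 2014.

A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory A, 1988.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.

G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory, 2019.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. Comm. Pure Appl. Math., 2009.

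G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. J. Stat. Phys., 2024.

M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## SUPPLEMENTARY MATERIAL

We use the following standard facts.

**(T1)** $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996).

**(T2)** If a centered vector $F$ has a Stein kernel $\tau$, meaning $\mathbb E[F\phi(F)]=\mathbb E[\tau(F)\nabla\phi(F)]$ for all test functions, then $W_2^2(F,\gamma)\le\mathbb E|\tau-I|^2$ (Ledoux et al., 2015).

**(T3)** A $p\times q$ matrix with independent centered entries of subgaussian norm $O(1)$ has norm $O(\sqrt p+\sqrt q+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018). For $n=\lfloor\alpha k\rfloor$, the extreme singular values of $S$, $G$ and $X$ are $(1\pm\sqrt\alpha+o(1))\sqrt k$ in probability (Bai & Yin, 1993).

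**(T4)** If $\log\int e^{\langle u,r\rangle}d\mu(r)\le v|u|^2/2$ for all $u$, then $\mathrm{KL}(\nu\|\mu)\ge|\int r\,d\nu|^2/(2v)$. This follows from the variational formula for relative entropy.

**(T5)** In $\mathbb R^d$, with $g$ an independent standard Gaussian, $|h(A+\sigma g)-h(A'+\sigma g)|\le\sqrt d\,W_2(A,A')/\sigma$ (compare Polyanskiy & Wu, 2016). Indeed, along $A+t(A'-A)$ the derivative of the entropy is minus the expected inner product of $A'-A$ with the score. The score has mean square at most $d/\sigma^2$.

**(T6)** A weighted sum of independent copies of $X_{11}$, with weights at most $k^{-1/4}$ in absolute value, is within $O(k^{-1/4})$ in $W_1$ of the Gaussian of the same variance (Berry–Esseen).

## A PROOFS FOR THE LOSS

### A.1 Proof of Theorem 1(a)

Fix a message. The matrix $Z=Cx$ is standard Gaussian, and $Z^\top Z=x^\top x$. Let $\omega\in\mathbb R^p$, $p=\binom n2$, list the entries of this Gram matrix above the diagonal.

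Given the columns $Z_{<b}$, the part $Z_{<b}^\top Z_b$ of $\omega$ is $N(0,Z_{<b}^\top Z_{<b})$. Let $\phi$ be the product of these conditional densities at their observed values. Integrating the columns out from last to first gives $\mathbb E[\mathbf 1_A(\omega)/\phi]=\operatorname{vol}A$ for every Borel set $A$.

The quadratic forms in the exponents of $\phi$ sum to a $\chi^2_p$ variable. So there are $\lambda_\pm=1\pm\sqrt\alpha+o(1)$ such that, with probability $1-o(1)$,
$$\|x\|\le\lambda_+\sqrt k,\qquad\phi\le(2\pi e\,k\lambda_-^2)^{-p/2}e^{o(p)}.\tag{2}$$

Let $S'$ be the Euclidean projection of $S$ onto the convex set $\{\|\cdot\|\le\lambda_+\sqrt k\}$. Under (2) we have $|x-S'|\le|x-S|$, and therefore
$$|x^\top x-S'^\top S'|\le2\lambda_+\sqrt k\,|x-S|.$$
If also $|x-S|^2\le2nkt$, then $\omega$ lies in one of at most $2^{Rnk}$ fixed balls of squared radius $r^2=4\lambda_+^2nk^2t$. Each has volume at most $(2\pi er^2/p)^{p/2}$. Hence
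$$\Pr\{|x-S|^2\le2nkt\}\le o(1)+\Big(2^{4R/\alpha}\,\frac{\lambda_+^2}{\lambda_-^2}\,\frac{8t}{\alpha}+o(1)\Big)^{p/2}.$$
This tends to zero for every $t$ below the claimed bound. □

### A.2 Proof of Theorem 1(c)

Take a uniform mask, so that $S$ is uniform for every message, and let $\sigma=2^{-(2-\epsilon)/\alpha}$. The encoder draws private $G$ and a private Haar matrix $C_0$, and forms $X=aS+\sigma G$ and $Y=C_0X$.

Let $Z_b$ be the image of $Y_b$ under the optimal transport map from its conditional law given $Y_{<b}$ to $\gamma$. Then $Z_b$ is standard Gaussian and independent of $Y_{<b}$, so $Z\sim\gamma$. By (T1), the chain rule and Theorem 3, $\mathbb E|Z-Y|^2\le2D=o(k^2)$.

Put $x=C_0^\top Z$, whose $b$th block uses only $S_{\le b}$. Since $CC_0^\top$ is Haar and independent of $Z$, the latent $Cx$ is exactly Gaussian. Finally, $|x-S|\le|Z-Y|+|X-S|$ and $\mathbb E|X-S|^2=2(1-a)nk\le2\sigma^2nk$. The loss is at most $\sigma^2+o(1)$. □

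### A.3 Proof of Theorem 1(b)

Put $v=\frac12(1-\sqrt\alpha)^{-2}$ and $\sigma^2=(1+\alpha)v\,2^{-4R/\alpha}$. For small $\alpha$, Theorem 3 applies with $\epsilon=1-R$. Write $[S]=(S^\top S)^{1/2}$, and first let $S$ be uniform.

*Alignment.* Let $e(S)=\mathbb E_G\min_{O\in O(k)}|OX-S|^2\le2nk$. By polar decomposition, the minimum is at most $|\Delta|^2$, where $\Delta=[X]-[S]$. The identity $[X]\Delta+\Delta[S]=X^\top X-S^\top S$ gives
$$|\Delta|\le\frac{|X^\top X-S^\top S|}{s_{\min}(X)+s_{\min}(S)}.$$
Off-diagonal entries of $X^\top X-S^\top S$ have mean square $2k\sigma^2$, and diagonal entries have mean square $O(k)$. Apply (T3), using $O=I$ on its exceptional event, to get
$$\frac{\mathbb Ee(S)}{2nk}\le\frac{\alpha\sigma^2}{4(1-\sqrt\alpha)^2}+o(1).\tag{3}$$
The main term is the bound claimed in (b).

*Thinning the mask.* Given $S$, the matrix $Y$ has the law of $C\big(a\binom{[S]}{0}+\sigma G\big)$. It can therefore be simulated from $A=a[S]+\sigma G'$, where $G'$ is standard Gaussian in the space of symmetric matrices, of dimension $p=n(n+1)/2$.

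Let $P_S$ be the density of $A$ given $S$, let $P=\mathbb EP_S$, and let $Q$ be the isotropic Gaussian density with mean $a\sqrt kI$ and variance $v$. In probability,
$$|[S]-\sqrt kI|^2\le\frac{|S^\top S-kI|^2}{(\sqrt k+s_{\min}(S))^2}=\frac{(2+o(1))\,p}{(2-\sqrt\alpha)^2}.$$
For small $\alpha$ this gives $|A-a\sqrt kI|^2\le pv$ with probability $1-o(1)$. Put $J=\lfloor2^{Rnk}\rfloor$. Then for some $c=c(\alpha)>0$, with probability $1-o(1)$,
$$\log\frac{P_S(A)}{Q(A)}\le\frac p2\log\frac v{\sigma^2}+o(p)\le\log J-ck^2.$$

Draw masks $M_1,\dots,M_J$ independently and uniformly, and fix $m$. The matrices $S_j=m\odot M_j$ are independent and uniform. Deleting from each $P_S$ the part where it exceeds $Je^{-ck^2}Q$ removes mass $o(1)$ on average. The average of the $J$ truncated densities has pointwise variance at most $e^{-ck^2}QP$, and $\int\sqrt{QP}\le1$. Therefore
$$\mathbb E\int\Big|\frac1J\sum_jP_{S_j}-P\Big|=o(1).$$

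Changing one mask changes this integral, and the average of $e(S_j)/(nk)$, by at most $2/J$. McDiarmid's inequality thus permits a union bound over all $2^{nk}$ messages. Fix a list for which, for every message, the integral is $o(1)$ and the average of $e(S_j)$ obeys (3). Let $M$ be uniform on the list.

*The code.* For any message, $C_0X$ is now within $o(1)$ in total variation of the law in Theorem 3. Fourth moments of $|X|/\sqrt{nk}$ are bounded, so the two laws are within $o(k)$ in $W_2$. By (T1), the encoder can couple $C_0X$ to $Z\sim\gamma$ with $\mathbb E|Z-C_0X|^2=o(k^2)$, uniformly in $m$.

Put $x=OC_0^\top Z$, where $O$ minimizes $|OX-S|$. The latent is exactly Gaussian as in A.2, and $|x-S|\le|Z-C_0X|+|OX-S|$. Now apply (3). □

### A.4 Proofs of Theorem 1(d) and Corollary 2

The code $x=S\odot(|G_{ib}|)$ with a uniform mask gives the upper bound in (d). For the lower bound put $Z=Cx$. Each row of $x$ is $u^\top Z$ for a unit vector $u$, so
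$$\langle S,x\rangle\le k\max_{|u|=1,\ s\in\{\pm1\}^n}u^\top Zs.$$
By Sudakov–Fernique comparison with $\sqrt n\langle g,u\rangle+\langle g',s\rangle$, the expected maximum is at most $\sqrt{nk}+n\sqrt{2/\pi}$. □

For the corollary, let $u=S_{ib}x_{ib}$ at a uniformly random position. Then $\mathbb Eu^2=1$, $\mathbb E(u-1)^2=2L$, and the error rate is $\mathbb E\Phi(-u/\varsigma)$. Its excess over $\Phi(-1/\varsigma)$ is $\mathbb E\psi(u)$, where
$$\psi(u)=\Phi(-u/\varsigma)-\Phi(-1/\varsigma)+\frac{\Phi'(1/\varsigma)}{2\varsigma}(u^2-1).$$
Here $\psi(1)=0$, $\psi'$ has the sign of $u-1$, $\psi''(1)>0$, and $\psi$ grows quadratically. So $\psi(u)=\Theta_\varsigma((u-1)^2)$. □

## B PROOFS FOR THE BLURRED CUBE

Let $\mathcal G$ be the event $\|\Gamma/k-I\|\le3\sqrt\alpha$. By (T3) and passage to principal submatrices, it has probability $1-o(1)$. Write $r_1,\dots,r_k\in\mathbb R^n$ for the rows of $X$, and $\varphi$ for the standard normal density.

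### B.1 Proof of Lemma 4

Fix $\eta\in(0,1)$. Choose a smooth odd function $T$, constant near $\pm\infty$, with $\int T^2d\gamma=1$ and $\int(T-\operatorname{sign})^2d\gamma\le\eta^2$. The function $K(u)=\varphi(u)^{-1}\int_u^\infty T\varphi$ is bounded and satisfies $\int T\phi\,d\gamma=\int K\phi'\,d\gamma$. Hence $\psi=KT'-1$ is bounded and centered. These functions act coordinatewise on vectors.

*The side information.* Observe $tC+W_t$, where $W$ is a matrix Brownian motion. Also observe $j$ probes $(g_l,\ CT(g_l)+\eta w_l)$, where $g_l,w_l$ are independent standard Gaussian vectors. Let $\mathcal F_{t,j}$ consist of these and $Y$. Put $j_0=\lceil k^{3/4}\rceil$. For $t\le j_0$ and $j\le2j_0$, the observations carry information at most
$$\tfrac12tk+\tfrac12jk\log(1+\eta^{-2})=O_\eta(k^{7/4})$$
about $C$.

The posterior mean $\bar C_{t,j}$ is a martingale in each index, and $|C|^2=k$. Its quadratic variation in $t$ has rate $|\operatorname{Cov}(C\mid\mathcal F_{t,j})|^2$, by the filtering equation. So
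$$\sum_j\mathbb E|\bar C_{t,j+1}-\bar C_{t,j}|^2\le k,\qquad\int_0^\infty\mathbb E|\operatorname{Cov}(C\mid\mathcal F_{t,j})|^2dt\le k.$$
By averaging, there are deterministic $t\le j_0$ and $j\in[j_0,2j_0)$ with
$$\mathbb E|H|^2+\mathbb E\sum_i|A_i|^2\le2k/j_0.\tag{4}$$
Here $\mathcal F=\mathcal F_{t,j}$, $\mathcal F'=\mathcal F_{t,j+1}$, $\bar C=\bar C_{t,j}$ and $H=\bar C_{t,j+1}-\bar C$. The matrix $A_i$ is the covariance of column $i$ of $C$ given $\mathcal F'$.

The $A_i$ are symmetric functions of the $j+1$ probes. Write $g=g_{j+1}$ and $\Psi=(\psi(g_{li}))_{l,i}$. Exchangeability gives
$$\mathbb E\Big|\sum_i\psi(g_i)A_i\Big|^2\le\frac1{j_0}\mathbb E\Big[\|\Psi\|^2\sum_i|A_i|^2\Big]=O_\eta(\sqrt k).\tag{5}$$
The last step uses (4), the bound $\sum_i|A_i|^2\le k$, and the fact that $\|\Psi\|^2=O_\eta(k)$ outside an exponentially unlikely event.

*A Stein kernel.* Condition on $\mathcal F$. Put $\tilde C=C-\bar C$, $\Sigma=I-\bar C\bar C^\top$ and $z=\tilde CT(g)+\eta w_{j+1}$. Let $\mathsf K=\operatorname{diag}K(g)$ and $\mathsf T=\operatorname{diag}T'(g)$. Integration by parts gives, for test functions $\phi(g,z)$,
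$$\mathbb E[g\phi]=\mathbb E[\nabla_g\phi+\mathsf T\tilde C^\top\nabla_z\phi],\qquad\mathbb E[z\phi]=\mathbb E[\tilde C\mathsf K\nabla_g\phi+(\tilde C\mathsf K\mathsf T\tilde C^\top+\eta^2I)\nabla_z\phi].$$
Conditioning further on $(g,z)$ is conditioning on $\mathcal F'$. So $(g,z)$ has the Stein kernel
$$\begin{pmatrix}I&\mathsf TH^\top\\ H\mathsf K&\sum_i(1+\psi(g_i))A_i+H\mathsf K\mathsf TH^\top+\eta^2I\end{pmatrix}.$$
Also $\sum_iA_i=I-(\bar C+H)(\bar C+H)^\top$, which is within $2|H|$ of $\Sigma$. By (4) and (5), the kernel has mean square distance $O_\eta(\sqrt k)$ from $\operatorname{diag}(I,\Sigma+\eta^2I)$.

Whiten and apply (T2). The conditional law of $(g,z)$ has expected $W_2^2$ distance $O_\eta(\sqrt k)$ from the centered Gaussian with that covariance. Push both laws through the Lipschitz map $(g,z)\mapsto\bar CT(g)+z$. Replacing $T$ by the sign and dropping the noise $\eta w$ costs $O(\eta\sqrt k)$ in $W_2$. Letting $\eta\to0$ slowly proves the lemma with $\bar C$ in place of $B$.

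*The fiber.* Let $\Pi$ project onto $\operatorname{span}Y$. Then $\Pi C=Y\Gamma^{-1}X^\top$, so $B=\Pi\bar C$ and $\|B\|\le1$. Given $(X,Y)$, the matrix $(I-\Pi)C$ is a Haar isometry between two spaces of dimension $k-n$. By concentration on the orthogonal group, it satisfies (T4) with $v=O(1/k)$. Hence
$$\mathbb E|\bar C-B|^2\le O(1/k)\,I(C;\mathcal P\mid X,Y)=o(k).$$
The Powers–Størmer inequality $|P^{1/2}-Q^{1/2}|^2\le\|P-Q\|_{\rm tr}$ gives $|\Sigma^{1/2}-(I-BB^\top)^{1/2}|^2\le2\sqrt k\,|\bar C-B|$. So $\bar C$ may be replaced by $B$. □

### B.2 Proof of Lemma 5

The next column is $y=aCs+\sigma g$, and the increment of $D$ is
$$\tfrac k2\log(2\pi e)-h(y\mid Y)\le\tfrac k2\log(2\pi e)-h(y\mid\mathcal F).$$
Given $\mathcal F$, let $y^*=aBs+\xi$ with $\xi\sim N(0,I-a^2BB^\top)$ independent of $s$. By Lemma 4 and (T5), the conditional entropies of $y$ and $y^*$ differ by $o(k)$. The same holds for their projections onto $U$.

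Given $\mathcal F$, the vector $\Pi_{U^\perp}\xi$ is independent of $(s,\Pi_U\xi)$. Therefore
$$h(y\mid\mathcal F)\ge h(\Pi_Uy\mid\mathcal F,C)+h(\Pi_{U^\perp}\xi\mid\mathcal F)-o(k).$$
The first term falls short of the standard Gaussian entropy by $\mathbb E\operatorname{def}(C^\top U)$. The second falls short by $-\frac12\mathbb E\sum\log(1-a^2\lambda)$, summed over the eigenvalues $\lambda\le1-\theta$ of $BB^\top$. This is at most $\mathbb E|B|^2/(2\theta)$. □

### B.3 Proof of Lemma 6

We use $h(p)\ge-\log\int p^2$ in both cases.

*Large subspaces.* Let $\tau=2^{-1/\alpha}\ge\sigma$, let $\Pi$ project onto $\operatorname{span}X$, and let $p$ be the density of $\Pi(as+\tau g)$ for fixed $X$. Raising the noise from $\sigma$ to $\tau$ does not increase the information about $s$. It therefore raises the entropy on $V$ by at most $d\log(\tau/\sigma)$. The other $n-d$ directions carry entropy at most $O(n)$. Hence
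$$\operatorname{def}(V)\le(1-\epsilon)\alpha^{-1}d\log2+O(n)+\log\textstyle\int p^2.\tag{6}$$

Let $z=(s-s')/2$ for independent sign vectors $s,s'$. On $\mathcal G$,
$$\textstyle\int p^2\le\tau^{-n}\,\mathbb E_z\exp\big(-|X^\top z|^2/(4k\tau^2)\big).$$
Let $z$ have $j$ nonzero entries.

- The event $j<\alpha k$ has probability $2^{-k}e^{O(k\alpha\log(1/\alpha))}$, and $\tau^{-n}\le2^k$.
- For $j\ge\alpha k$, a sum of $j$ signs has atoms of size at most $j^{-1/2}$. Averaging over one column of $X$ then gives a factor $O(\tau\sqrt{k/j})=O(\tau/\sqrt\alpha)$.

So by Markov's inequality, $\log\int p^2\le O(k\alpha\log(1/\alpha))$ with probability $1-o(1)$. For $d>c_0\alpha k$, the last two terms of (6) are $O(d\log(1/\alpha))$. This proves the second bound for small $\alpha$.

*Small subspaces.* Let $\delta(\xi)=\operatorname{dist}(\xi,\pi\mathbb Z^k)$. Plancherel's formula and $\prod_i\cos^2\xi_i\le e^{-\delta(\xi)^2}$ give
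$$\operatorname{def}(V)\le O(d)+\log\int_Ve^{-\delta(\xi)^2-\sigma^2|\xi|^2}d\xi.\tag{7}$$
We claim that, for small absolute constants $c_1$ and then $c_2$, the following hold with probability $1-o(1)$.

(i) If $\xi\in\operatorname{span}X$ and $|\xi|\le c_1\sqrt k$, then $\delta(\xi)\ge|\xi|/2$.

(ii) The set $\mathcal B=\{\xi\in\operatorname{span}X:\delta(\xi)^2+\sigma^2|\xi|^2\le c_2k\}$ is covered by $e^{o(k)}$ closed balls of diameter $c_1\sqrt k$.

For (i), (T3) and a union bound show that every submatrix of $X$ with at most $c_1^2k$ rows has norm at most $\sqrt k/4$. At most $c_1^2k$ coordinates of $\xi$ exceed 1 in absolute value, and on $\mathcal G$ they have norm at most $|\xi|/2$. The other coordinates count in full toward $\delta(\xi)$.

For (ii), a point $Xu\in\mathcal B$ has $|u|\le2\sqrt{c_2}/\sigma$ on $\mathcal G$. Take a $\sqrt{c_2}$-net of this ball with at most $(5/\sigma)^n\le e^{2k}$ points. Call a net point $u$ *spread* if its coordinates below $k^{-1/4}$ in absolute value have norm at least $c_1/20$.

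A Gaussian of standard deviation at least $c_1/20$ has density $O(1)$ modulo $\pi$. So for spread $u$, (T6) gives
$$\mathbb E\exp\big(-\operatorname{dist}(\langle r_i,u\rangle,\pi\mathbb Z)^2/c_2\big)=O(\sqrt{c_2}).$$
The rows are independent, so $\Pr\{\delta(Xu)^2\le9c_2k\}\le e^{-3k}$ for small $c_2$. With probability $1-o(1)$, no spread net point satisfies this inequality.

On $\mathcal G$, if $Xu\in\mathcal B$, the net point nearest to $u$ does satisfy it, and so is not spread. Thus $u$ lies within $c_1/10$ of a vector of norm at most $1/\sigma$ with at most $\sqrt k/\sigma^2$ nonzero entries. Such vectors have a $(c_1/10)$-net of size $e^{o(k)}$. Since $\|X\|\le2\sqrt k$, this proves (ii).

Now put $c_0=c_2/3$, so that $d\log(1/\sigma)\le c_2k/2$. The integral in (7) over $V\setminus\mathcal B$ is at most
$$e^{-c_2k/2}(\sqrt{2\pi}/\sigma)^d\le e^{O(d)}.$$
On the intersection of $V$ with one covering ball, let $\xi_0$ minimize $\delta$. By (i), $2\delta(\xi)\ge\delta(\xi-\xi_0)\ge|\xi-\xi_0|/2$ there. Each ball therefore contributes at most $e^{O(d)}$, which proves the first bound. □

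### B.4 Proof of Lemma 7

Let $p$ be the law of a row, $\nu_i$ the law of $r_i$ given $\mathcal F$, and
$$\iota=\frac1k\sum_i\mathrm{KL}(\nu_i\|p),\qquad\beta=-\frac12\sum_{b=0}^{n-1}\log(1-b/k).$$

*Step 1: information per row.* For $k-N\le j\le k$, let $\Gamma_j$ be the Gram matrix formed from the first $j$ rows. Its determinant is the product of the squared distances from each column to the span of the $b$ preceding ones. Divided by $j-b$, such a squared distance has mean 1 and variance $O(1/j)$. Its reciprocal has mean at most $2/\sigma^2$, because of the Gaussian part. Thus
$$\mathbb E\big|\tfrac12\log\det(\Gamma_j/j)+\beta\big|=o(k).\tag{8}$$

Both $Y$ and a Gaussian matrix are uniform on their orbit given their Gram matrix. So $D(j,n)$ is the divergence of $\Gamma_j$ from the Wishart density $q_j$. The explicit form of that density gives
$$\frac{q_{j-1}(\Gamma_{j-1})}{q_j(\Gamma_j)}=\frac{2^{n/2}\,(j/2-1)!}{((j-n)/2-1)!}\cdot\frac{e^{|r_j|^2/2}}{\sqrt{\det\Gamma_j}}\,\big(1-r_j^\top\Gamma_j^{-1}r_j\big)^{(j-n-2)/2}.$$
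By exchangeability, $\mathbb E\,r_j^\top\Gamma_j^{-1}r_j=n/j$. Jensen's inequality and Stirling's formula bound the expected logarithm of this ratio by $-\frac12\mathbb E\log\det(\Gamma_j/j)+O(\log k)$. Summing over $j$ and using (8), for any set $J$ of $N$ rows,
$$I(r_J;Y)=h(\Gamma_k)-h(\Gamma_{k-N})\le D(k-N,n)-D(k,n)+N(\beta+o(k)).$$
The rows are independent, so $\sum_{i\in J}I(r_i;\mathcal F)\le I(r_J;Y)+I(C;\mathcal P)$. Averaging over $J$ yields
$$\mathbb E\iota\le\frac{D(k-N,n)-D(k,n)}N+\beta+o(k).\tag{9}$$

*Step 2: the covariance accounts for $\beta$.* Put $\Lambda=(I-k\Gamma^{-1})\mathbf 1_{\mathcal G}$, and define a probability measure $\mu$ and the variable $\rho$ by
$$\mu(dr)=\mathcal Z^{-1}e^{r^\top\Lambda r/2}p(dr),\qquad\rho=\frac1k\sum_i\mathrm{KL}(\nu_i\|\mu).$$
Since $\sum_ir_ir_i^\top=\Gamma$ is known given $\mathcal F$,
$$\iota=\rho+\operatorname{tr}(\Lambda\Gamma)/(2k)-\log\mathcal Z.\tag{10}$$
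On $\mathcal G$ we have $\operatorname{tr}(\Lambda\Gamma)/k=\operatorname{tr}\Gamma/k-n$, whose mean absolute value is $O(1)$.

Let $f$ be the density of $X_{11}$ relative to $\gamma$:
$$f(y)=\frac{\sqrt e}{2\sigma}\sum_\pm e^{-(ay\pm1)^2/(2\sigma^2)}.$$
Thus $f\le\sqrt e/\sigma$ and $\int f\,dy\le5$. Let $u\sim N(0,I_k/k)$, so that $X^\top u\sim N(0,\Gamma/k)$ given $X$. On $\mathcal G$,
$$\mathcal Z=\det(\Gamma/k)^{1/2}\mathcal Z',\qquad\mathcal Z'=\mathbb E_u\prod_{b\le n}f(\langle X_b,u\rangle).$$
We show that $\mathbb E\mathcal Z'\le e^{o(k)}$. Then $\mathbb E\log^+\mathcal Z'=o(k)$, and (8)–(10) give the claimed bound on $\mathbb E\rho$.

The columns are independent, so $\mathbb E\mathcal Z'=\mathbb E_u\kappa(u)^n$ with $\kappa(u)=\mathbb Ef(\langle X_1,u\rangle)$. Always $\kappa^n\le e^{2k}$. Let $A$ index the coordinates of $u$ above $k^{-1/4}$ in absolute value, and put $v=|u_{A^c}|^2$.

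When $|u|^2\le K_1$, there are only $e^{o(k)}$ possibilities for $A$. Chi-square tail bounds therefore show that, for a large absolute constant $K_1$, the event $\{|u|^2\le K_1,\ v\ge1/K_1\}$ fails with probability at most $e^{-2k}$. We may restrict to this event.

For $v\ge1/K_1$, the function $F(y,v)=\int f(y+\sqrt v\,z)\,d\gamma(z)$ has second derivatives $O(1)$, because $\int f\le5$. Also $F(0,1)=1$ and $\partial_vF(0,1)=\frac12(\mathbb EX_{11}^2-1)=0$. By (T6) and Taylor's theorem,
$$\kappa(u)\le1+O(t)+o(1),\qquad t=|u_A|^2+(v-1)^2.$$
On the restricted event $t$ is bounded. Chi-square tails and the same union bound give $\Pr\{t\ge t_0\}\le e^{-ckt_0+o(k)}$ there, with $c$ absolute. Since $n\le\alpha k$ and $\alpha$ is small, $\mathbb E\kappa^n\le e^{o(k)}$.

*Step 3: the bound on $|B|^2$.* For small $\alpha$, the matrix $\Lambda'=\Lambda+I/4$ satisfies $0\preceq\Lambda'\preceq I/2$. Weighting the law of $X_{11}$ by $e^{-y^2/8}$ gives a mixture of two Gaussians, all of whose exponential tilts have variance at most $a^2+\sigma^2=1$.

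Write $e^{r^\top\Lambda'r/2}=\mathbb Ee^{\langle\Lambda'^{1/2}\zeta,r\rangle}$ with $\zeta$ standard Gaussian. This expresses any exponential tilt of $\mu$ as a mixture over $\zeta$ of product measures with covariance at most $I$. The mixing law is $\frac12$-strongly log-concave, and the component mean is $2^{-1/2}$-Lipschitz in $\zeta$. By the Poincaré inequality, the tilt has covariance at most $2I$.

Since $\mu$ is symmetric, (T4) applies with $v=2$ and gives $\rho\ge|\bar X|^2/(4k)$. On $\mathcal G$,
$$|B|^2=\operatorname{tr}(\bar X\Gamma^{-1}\bar X^\top)\le2|\bar X|^2/k\le8\rho.$$

*Step 4: the bound on $d=\dim U$.* Let $s_i=\operatorname{sign}r_i$ and $\bar r_i=\mathbb E[r_i\mid\mathcal F]$. By the law of large numbers in $L^1$, with probability $1-o(1)$,
$$\frac1k\sum_i\mathbb E[|r_i-s_i|^2\mid\mathcal F]\le3\sigma^2n.$$
Fix such a value of $\mathcal F$ in $\mathcal G$. The space $E=\{u\in\mathbb R^n:Yu\in U\}$ has dimension $d$. Since $\bar X=B^\top Y$, every unit vector $u\in E$ satisfies
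$$\mathbb E[|(X-\bar X)u|^2\mid\mathcal F]=|Yu|^2-|B^\top Yu|^2\le2\theta k.$$

Starting from $E$, repeat the following while the current space has dimension at least $\sqrt\theta\,n$. Choose a coordinate vector $e_{b_j}$ whose projection onto the space has squared norm at least $\sqrt\theta$. Let $u_j$ be the normalized projection, and pass to its orthogonal complement within the space. This yields at least $d-\sqrt\theta\,n$ orthonormal vectors with $|u_j(b_j)|\ge\theta^{1/4}$ and $u_j(b_l)=0$ for $l<j$. Since $\sigma^2\le\theta$,
$$\frac1k\sum_{i,j}\mathbb E[\langle u_j,s_i-\bar r_i\rangle^2\mid\mathcal F]\le10\theta n.$$

Describe $s_i$ by listing its signs outside $\{b_j\}$ and then predicting the others in reverse order, recording each mistake. At $b_j$, predict the sign that brings $\langle u_j,s_i\rangle$ closer to $\langle u_j,\bar r_i\rangle$. A mistake requires $|\langle u_j,s_i-\bar r_i\rangle|\ge\theta^{1/4}$, so there are at most $10\sqrt\theta\,n$ mistakes per row on average.

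The average conditional entropy of $s_i$ is therefore at most $(n-d)\log2+O(\theta^{1/4}n)$. Under $p$ the signs are uniform, so data processing gives $\iota\ge d\log2-O(\theta^{1/4}n)$.

Finally, Jensen's inequality gives $\log\mathcal Z\ge\frac12\operatorname{tr}\Lambda$. By (10),
$$\iota\le\rho+\tfrac12\operatorname{tr}\big(\Lambda(\Gamma/k-I)\big)\le\rho+O(\alpha n).$$
Taking $\alpha\le\theta$ completes the proof. □
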